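\documentclass[11pt]{amsart}
\usepackage{amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\Z}{\mathbb Z}
\newcommand{\Q}{\mathbb Q}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\A}{\mathcal A}

\title{Polynomial inequalities with an unknown modulus are decidable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Machine arithmetic leads to systems of constraints $f\le g$, where $f,g$ are integer polynomials whose values are compared as residues modulo $N$. Over the integers, such systems are undecidable. We prove that one can decide whether a system is satisfiable modulo some $N$. For $N=2^w$ we prove that each fixed system can be decided in time $O(w\log w)$, by an algorithm that depends on the system, and that satisfiability for some $w$ is decidable provided that irrational algebraic $2$-adic integers are normal.
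\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

This paper is about the following problem. We are given a system $\Sigma$ of inequalities between polynomials. Addition and multiplication wrap around modulo $N$, and the results are compared as numbers $0,\dots,N-1$. For which $N$ is $\Sigma$ satisfiable? Bj{\o}rner, Blass, Gurevich and Musuvathi~\cite{BBGM} raised the satisfiability problem for inequalities in machine arithmetic and treated constraints $x+k\le y+\ell$. They proved NP completeness, and they observed that a system of such constraints has the same answer for all large $N$. We allow arbitrary polynomials and call the resulting quantifier-free language modular polynomial logic (MPL).

Dependence on the modulus matters in verification. A compiler optimization or a rewrite rule should be correct for every word length, and solvers that expand words into bits do badly on long words when multiplication is present~\cite{Niemetz}. There are decision procedures for unknown word length in fragments that lack multiplication of variables~\cite{BP,Bhat}. The general methods translate the problem into extensions of nonlinear integer arithmetic, which are undecidable~\cite{Niemetz,Berger}.

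One might expect that nothing better is possible. A solution of a Diophantine equation is a solution modulo a large $N$ in which no overflow occurs, and the inequality $x\le x+y$ detects the overflow of a sum. Number theory certainly enters. The system
\[
 x^2+1=0,\qquad 4y=1,\qquad y<2y
\]
is unsatisfiable for every $N$, because the last two constraints force $N\equiv3\pmod 4$, and then $-1$ is not a square.

Nevertheless, we prove in Section~\ref{sec:dec} that this analogue of Hilbert's tenth problem has a positive solution. An algorithm decides whether $\Sigma$ is satisfiable for infinitely many $N$ and, if it is not, lists the $N$ for which it is satisfiable. We do not estimate the running time.

We then turn to the moduli $2^w$. In Section~\ref{sec:fixed} we prove that, for a fixed $\Sigma$, multiplication can be traded for finitely many algebraic $2$-adic constants, so that satisfiability modulo $2^w$ is decidable in time $O(w\log w)$. This is unconditional, but the passage from $\Sigma$ to the algorithm is not effective. In Section~\ref{sec:allw} we give a procedure for satisfiability at some word length. Its answers are always correct. Our proof that it always halts assumes the open conjecture that irrational algebraic $2$-adic integers are normal; we show that any algorithm for the problem would decide questions about the digits of such numbers. Finally, division, bitwise operations or a single universal quantifier make the problem undecidable (Section~\ref{sec:undec}).

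The closest earlier work lies on either side of these results. Without the order, even the first-order theory of the rings $\Z/N$ is decidable. This is due to Derakhshan and Macintyre~\cite{DM} and builds on work of Ax~\cite{Ax}. With the order and with quantifiers, the theory of the large prime fields is undecidable; see Hrushovski~\cite[Proposition~2.2]{Hr}. Hrushovski obtains a decidable theory by passing to additive characters and continuous logic, where the endpoints of intervals are blurred. We know of no earlier decidability result for an unknown modulus that allows both multiplication and exact comparison.

Our proofs compare two kinds of information. The congruences in a system either force a linear relation or have solutions that are spread densely. The inequalities either force a linear relation or leave an open region. A linear relation lowers the dimension, and a dense set meets an open region. For general $N$, density comes from the Chinese remainder theorem, an idea due to Hooley~\cite{Hooley} and developed by Kowalski and Soundararajan~\cite{KS}. We need a version that applies also when the solutions differ only modulo higher powers of primes. For $N=2^w$, density comes from resolution of singularities and $2$-adic oscillatory integrals, in the manner of Igusa~\cite{Igusa}.

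\section{Polynomial congruences}\label{sec:cong}

We collect three known facts about the situation without order. We write $\Q_p$ and $\Z_p$ for the $p$-adic numbers and integers, and $\Z/N$ for the ring of residues.

\begin{proposition}[\cite{Ax}]\label{pr:ax}
Given a first-order sentence in the language of rings, one can decide whether it holds in $\Z/p$ for all but finitely many primes $p$ and, if so, compute the exceptions.
\end{proposition}

\begin{proposition}[\cite{AK,Ershov}]\label{pr:ake}
The first-order theory of the field $\Q_p$, with a predicate for $\Z_p$, is decidable, uniformly in $p$.
\end{proposition}

This lets us quantify over exponents. Suppose that the truth of a formula $\theta(t)$ does not change when $t$ is multiplied by an element of $1+p^e\Z_p$, where $e\ge1$. Let $\Omega$ be a given ultimately periodic set of natural numbers. Then we can decide whether $\theta(p^k)$ holds for some $k\in\Omega$, and whether it holds for all $k\in\Omega$. Indeed, $\Omega$ is a finite union of points and of progressions $k_0+r\mathbb N$ with $r$ divisible by $p^{e-1}(p-1)$. For such a progression, let $t$ range over $p^{k_0}y^r$ with $0\ne y\in\Z_p$.

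Let $I$ be an ideal of $\Q[x_1,\dots,x_n]$. A polynomial $g$ is \emph{integral} over $I$ if it satisfies an equation
\begin{equation}\label{eq:int}
 g^r+a_1g^{r-1}+\dots+a_r=0\qquad\text{with } a_i\in I^i.
\end{equation}
A \emph{jet} of $I$ of order $k\ge1$ is a common zero of $I$ in $(\overline\Q[t]/(t^k))^n$. The third fact is a form of the valuative criterion for integral dependence.

\begin{proposition}\label{pr:jet}
If $g$ is not integral over $I$, then $g(\phi)\neq0$ for some jet $\phi$ of $I$.
\end{proposition}

\begin{proof}
By \cite[Theorem~6.8.3]{HS}, there is a homomorphism from $\Q[x]$ to a discrete valuation ring under which $g$ has smaller valuation than every element of $I$. The completion of that ring is $L[[t]]$ for a field $L$ of characteristic zero. Truncating just after the leading term of the image of $g$, we get a zero of $I$ over $L[t]/(t^k)$ at which $g\neq0$. These requirements amount to finitely many equations and one disequation, over $\Q$, on the coefficients of the zero. By the Nullstellensatz they can be met in $\overline\Q$.
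\end{proof}

\section{Modular polynomial logic}\label{sec:mpl}

Let $[a]_N\in\{0,\dots,N-1\}$ be the residue of $a$ modulo $N$. As in \cite{BBGM}, $a\le_Nb$ means $[a]_N\le[b]_N$, and similarly for $<_N$ and $=_N$. An MPL \emph{constraint} has the form
\[
 f\le_N g,
\]
where $f,g$ are polynomials with integer coefficients. A \emph{system} is any Boolean combination of constraints. The problem MPL-SAT asks whether a given system is satisfiable modulo some $N\ge2$.

\begin{remark}
With auxiliary variables, systems express a number of other machine operations. Conditional expressions are Boolean combinations. A sum $x+y$ produces no carry exactly when $x\le_Nx+y$. Quotient and remainder on division by a constant $k$ are given by $x=kq+r$ with $r\in\{0,\dots,k-1\}$ and no carries; this includes shifts by a constant. For even $N$, the only nonzero solution of $2z=_N0$ is $N/2$, and then $x+z\le_Ny+z$ is signed comparison.
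\end{remark}

We separate the algebra from the order. Given a system, introduce a new variable for each polynomial in it and one for the constant $1$. List the ways to order all the variables and $0$, with ties allowed, in which $0$ is least, $0<1$, and the system is true. In each of them, identify whatever is tied. For $N\ge2$ the system becomes a finite disjunction of systems
\begin{equation}\label{eq:normal}
 f(x)=_N0\quad(f\in F),\qquad 0<_Nx_1<_N\dots<_Nx_n,
\end{equation}
where $F\subset\Z[x_1,\dots,x_n]$ is finite and $n\ge1$. It suffices to prove the theorems of Sections~\ref{sec:dec}--\ref{sec:allw} for such systems, so we fix $F$. A point of $(\Z/N)^n$ is a \emph{zero} if it satisfies the equations in \eqref{eq:normal}, and it is \emph{increasing} if it satisfies the inequalities.

The \emph{gaps} of a vector $x\in\R^n$ are the numbers $g_i(x)=x_{i+1}-x_i$ for $0\le i\le n$, where $x_0=0$ and $x_{n+1}=N$. Let $\ell_i\in\Z^n$ be the linear part of $g_i$, so that $g_i(x)\equiv\ell_i\cdot x\pmod N$ and $\sum_i\ell_i=0$. A point is increasing exactly when it has an integer representative with positive gaps. We identify an increasing point with that representative.

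Linear relations will be recorded by flats. A \emph{flat} $C$ of dimension $d$ consists of a basis $u_1,\dots,u_n$ of $\Z^n$ and rational numbers $\alpha_i,\gamma_i$ for $d<i\le n$. For $N\ge1$ put
\begin{equation}\label{eq:flat}
 C_N=\{x\in(\Z/N)^n:\ u_i\cdot x\equiv\alpha_iN+\gamma_i\pmod N\text{ for }d<i\le n\}.
\end{equation}
This set is understood to be empty unless all $\alpha_iN+\gamma_i$ are integers. The \emph{direction} of $C$ is $W=\{z\in\R^n:u_i\cdot z=0\text{ for }i>d\}$. A vector $h\in\Z^n$ is \emph{free} on $C$ if it is not orthogonal to $W$, and a gap $g_i$ is free if $\ell_i$ is. A vector that is not free is an integer combination of $u_{d+1},\dots,u_n$. The \emph{position} of $x\in C_N$ is
\[
 (u_1\cdot x/N,\dots,u_d\cdot x/N)\in\T^d,\qquad\text{where }\T=\R/\Z.
\]
We allow $d=0$; then nothing is free and $\T^d$ is a point.

If $h$ is free and $c\in\Z$, we can \emph{cut} $C$ by the congruence $h\cdot x\equiv c$. After changing the basis $u_1,\dots,u_d$, we have $h=su_d+\sum_{i>d}h_iu_i$ with $s\ge1$. On $C_N$ the congruence reads $s\,u_d\cdot x\equiv\alpha N+\gamma$ for certain rationals $\alpha,\gamma$. It holds exactly when
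\begin{equation}\label{eq:cut}
 u_d\cdot x\equiv\frac{\alpha+j}{s}\,N+\frac\gamma s\pmod N\qquad\text{for some }0\le j<s.
\end{equation}
So the cut is the union of $s$ flats of dimension $d-1$, which do not depend on $N$.

The first lemma describes what the inequalities can do on a flat.

\begin{lemma}\label{lem:order}
Given a flat $C$, one can effectively establish one of the following, computing $K$ and $N_0$ in the first case.
\begin{enumerate}
\item $C$ is \emph{tight}: for all $N\ge N_0$, every increasing point of $C_N$ has a free gap less than $K$.
\item $C$ is \emph{loose}: there is a nonempty open $O\subseteq\T^d$ such that, for all large $N$, every point of $C_N$ with position in $O$ is increasing.
\end{enumerate}
\end{lemma}

\begin{proof}
An increasing point $x$ of $C_N$ satisfies equations $u_i\cdot x=(\alpha_i+j_i)N+\gamma_i$ for $i>d$, where the $j_i$ are integers with $|j_i|\le\|u_i\|_1+|\alpha_i|+|\gamma_i|$. Consider each of the finitely many tuples $j$. Let $A$ be the affine space of $\xi\in\R^n$ with $u_i\cdot\xi=\alpha_i+j_i$ for $i>d$. Define $c\in\Q^n$ by $u_i\cdot c=0$ for $i\le d$ and $u_i\cdot c=\gamma_i$ for $i>d$. Then $x=N\xi+c$ with $\xi\in A$, and
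\[
 g_i(x)=N\bar g_i(\xi)+\ell_i\cdot c,
\]
where $\bar g_i$ is the gap computed with $1$ in place of $N$.

If $g_i$ is not free, then $\bar g_i$ is constant on $A$, so $g_i(x)$ is a known linear function of $N$. If one of these functions is eventually nonpositive, then $j$ does not occur beyond a computable value of $N$. Suppose that all of them are eventually positive. By linear programming duality there are two possibilities, and we can tell which holds.

Case 1: there are rationals $y_i\ge0$, indexed by the free gaps and not all zero, such that $\sum y_i\bar g_i$ is a nonpositive constant on $A$. Then $\sum y_ig_i(x)\le\sum y_i\ell_i\cdot c$, which bounds a free gap of $x$.

Case 2: for some $\varepsilon>0$, the set $U$ of $\xi\in A$ at which all free $\bar g_i$ exceed $\varepsilon$ is nonempty. Let $O$ be the image of $U$ under $\xi\mapsto(u_1\cdot\xi,\dots,u_d\cdot\xi)\bmod1$. A point of $C_N$ with position in $O$ has an integer representative $N\xi+c$ with $\xi\in U$. For large $N$ all its gaps are positive. So $C$ is loose.

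If no $j$ falls under Case 2, then $C$ is tight.
\end{proof}

\section{MPL-SAT is decidable}\label{sec:dec}

\begin{theorem}\label{th:dec}
There is an algorithm that, given a system $\Sigma$, decides whether $\Sigma$ is satisfiable modulo infinitely many $N$ and, if it is not, lists all $N\ge2$ modulo which $\Sigma$ is satisfiable. In particular, MPL-SAT is decidable.
\end{theorem}

Since systems are closed under negation, one can also decide whether a system holds for all values of the variables and all moduli.

We need three lemmas about the zeros on a flat $C$. The order plays no part in them, so after a linear change of variables we take $u_1,\dots,u_n$ to be the standard basis. We identify $\Z^d$ with $\Z^d\times\{0\}\subseteq\Z^n$. Let $m$ be a common denominator of the $\alpha_i$ and $\gamma_i$, put
\[
 E=F\cup\{mx_i-m\gamma_i: d<i\le n\},
\]
and let $I$ be the ideal of $\Q[x]$ generated by $E$. Every zero in $C_N$ is a root of $E$ modulo $N$.

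\begin{lemma}\label{lem:tri}
One can effectively find one of the following.
\begin{enumerate}
\item[(a)] A positive integer $D$ such that $C_N$ contains a zero only if $N$ divides $D$.
\item[(b)] A free $h$ and an integer $c$ such that, for every $N$, all zeros in $C_N$ satisfy $h\cdot x\equiv c$.
\item[(c)] A finite nonempty list of pairs $(\phi,\phi')$ of jets of $I$, the two jets of a pair having the same order, such that for every nonzero $h\in\Z^d$ some pair has $h\cdot\phi\ne h\cdot\phi'$.
\end{enumerate}
\end{lemma}

\begin{proof}
Test whether $1\in I$. If so, the ideal $(E)$ of $\Z[x]$ contains a positive integer $D$, which gives (a). Otherwise $I$ has a nonempty zero set $V\subseteq\overline\Q^n$. Run two searches in parallel. One looks for a list as in (c); a given list can be checked by linear algebra over $\Q$. The other looks for an equation \eqref{eq:int} for some $g=h\cdot x-c$, with $0\ne h\in\Z^d$ and $c\in\Q$.

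Suppose that the second search succeeds. Choose $M\ge1$ such that $Mc\in\Z$ and $M^ia_i\in(E)^i$ for all $i$. If $x\in\Z^n$ is a root of $E$ modulo $N$, then $N^i$ divides $M^ia_i(x)$. So the rational number $Mg(x)/N$ is a root of a monic integer polynomial, and hence is an integer. This gives (b), with $Mh$ and $Mc$.

Suppose that the second search never succeeds, and let $0\ne h\in\Z^d$. If $h\cdot x$ takes two values on $V$, then two jets of order $1$ are separated by $h$. Otherwise its only value $c$ is fixed by all automorphisms of $\overline\Q$, so it is rational. By Proposition~\ref{pr:jet} there is a jet $\phi$ with $h\cdot\phi\ne c$, and $h$ separates $\phi$ from any constant jet. Thus every $h$ separates some pair. The vectors in $\Q^d$ that fail to separate a given pair form a subspace, so finitely many pairs suffice for all $h$. Hence the first search succeeds.
\end{proof}

In case (c), one zero produces a dense set of zeros. We write $\psi(\xi)=\exp(2\pi i\xi)$.

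\begin{lemma}\label{lem:spread}
Assume \textup{(c)}, and suppose that $C_{N_0}$ contains a zero $x^0$ for some $N_0\ge1$. Then, for every nonempty open $O\subseteq\T^d$, there are arbitrarily large $N$ such that $C_N$ contains a zero with position in $O$.
\end{lemma}

\begin{proof}
There are a finite set $\mathcal H\subset\Z^d\setminus\{0\}$ and an $\varepsilon>0$ such that a probability measure on $\T^d$ gives positive mass to $O$ whenever its Fourier coefficients at all $h\in\mathcal H$ are less than $\varepsilon$ in absolute value. To see this, approximate a bump function supported in $O$ by a trigonometric polynomial.

Let $L$ be a Galois number field that contains the $m$th roots of unity and the coefficients of the listed jets. Call a prime \emph{split} if it splits completely in $L$. For a large split prime $p$ we have $p\equiv1\pmod m$, and an embedding of $L$ in $\Q_p$ sends all these coefficients into $\Z_p$. Substituting $t=p$ in a listed jet of order $k$ then gives a root of $E$ modulo $p^k$. If $h\cdot\phi\ne h\cdot\phi'$, and $p$ is so large that the lowest nonzero coefficient of the difference is a unit, then $h$ separates the two roots modulo $p^k$.

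For each $h\in\mathcal H$ choose in this way a different split prime $p_h>\max(2/\varepsilon,2mN_0)$, a power $q_h$ of $p_h$, and roots $y_h,y_h'$ of $E$ modulo $q_h$ such that
\[
 \frac{h\cdot(y_h-y_h')}{q_h}=\frac{b_h}{r_h}\quad\text{in lowest terms, with }r_h\ge p_h.
\]
Let $Q=\prod q_h$. The intersection of $L$ with the $Q$th cyclotomic field is unramified at every prime, so it is $\Q$. By Chebotarev's theorem, every invertible class modulo $Q$ therefore contains arbitrarily large split primes $P$. Put $N=N_0QP$, and let $s_h$ be the inverse of $N/q_h$ modulo $q_h$. By choosing the class of $P$, we arrange that
\[
 s_hb_h\equiv(r_h-1)/2\pmod{r_h}\qquad\text{for all }h\in\mathcal H.
\]
This is possible because $b_h$ and $(r_h-1)/2$ are invertible modulo $r_h$.

Define a random $x\in(\Z/N)^n$ as follows. Modulo $N_0$ it is $x^0$. Modulo $P$ it is a fixed root of $E$, obtained from any listed jet. Modulo $q_h$ it is $y_h$ or $y_h'$ with equal probability, independently for different $h$.

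Clearly $x$ is a zero. We check that $x\in C_N$. Let $M=QP$, so that $M\equiv1\pmod m$. For $i>d$, the number
\[
 \alpha_iN+\gamma_i=(\alpha_iN_0+\gamma_i)+\alpha_i(M-1)N_0
\]
is an integer congruent to $x_i$ modulo $N_0$. Modulo $M$ we have $m(\alpha_iN+\gamma_i)\equiv m\gamma_i\equiv mx_i$, and $m$ is invertible.

Modulo $\Z^n$, the vector $x/N$ is a constant plus the sum of the independent vectors $s_hx/q_h$. So the Fourier coefficients of the position are products of factors of absolute value at most $1$. In the coefficient at $h\in\mathcal H$, the factor that comes from $q_h$ has absolute value
\[
 \frac12\left|1+\psi\Bigl(\frac{r_h-1}{2r_h}\Bigr)\right|=\sin\frac{\pi}{2r_h}<\frac2{p_h}<\varepsilon.
\]
Hence the position lies in $O$ with positive probability.
\end{proof}

\begin{lemma}\label{lem:exist}
One can decide whether $C_N$ contains a zero for some $N\ge1$.
\end{lemma}

\begin{proof}
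For a prime $p$ and a nonzero $t\in\Z_p$, let $\Lambda_p(t)$ say that some $x\in\Z_p^n$ satisfies
\begin{equation}\label{eq:local}
 f(x)\in t\Z_p\quad(f\in F),\qquad x_i-\alpha_it-\gamma_i\in t\Z_p\quad(i>d).
\end{equation}
By the Chinese remainder theorem, $C_N$ contains a zero exactly when $\Lambda_p(N)$ holds for all $p$. Note that these conditions include the integrality of $\alpha_iN+\gamma_i$. Conditions \eqref{eq:local} do not change when $t$ is multiplied by a unit congruent to $1$ modulo $m\Z_p$. If $p\nmid m$, then $\Lambda_p(N)$ says just that $E$ has a root modulo the largest power of $p$ that divides $N$.

Let $H\le(\Z/m)^\times$ be generated by the classes that contain infinitely many primes modulo which $E$ has a root. It is the least subgroup $H'$ such that
\begin{equation}\label{eq:H}
 E\text{ has a root modulo }p\ \Longrightarrow\ (p\bmod m)\in H'
\end{equation}
for all but finitely many $p$. Consider the fixed field of $H'$ in the $m$th cyclotomic field, and the minimal polynomial of an algebraic integer that generates it. Outside a computable finite set of primes, the right side of \eqref{eq:H} holds exactly when that polynomial has a root modulo $p$. By Proposition~\ref{pr:ax} we can thus compute $H$, together with a finite set $B$ of primes that contains the prime divisors of $m$ and all exceptions to \eqref{eq:H} for $H'=H$.

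Write $N=M\prod_{p\in B}p^{k_p}$, where $M$ has no prime factor in $B$. The conditions $\Lambda_p(N)$ for $p\notin B$ say together that $E$ has a root modulo $M$. The residues modulo $m$ of such numbers $M$ are exactly the elements of $H$. Indeed, they lie in $H$ by \eqref{eq:H}, and every element of $H$ is the residue of a product of distinct primes outside $B$ modulo which $E$ has roots.

Now go through the finitely many choices of a residue in $H$ for $M$ and of residues $s_p$ modulo $m$ for the factors $p^{k_p}$. For each $p\in B$, the choice determines $N/p^{k_p}$ modulo $m$. Represent that class by an integer $c_p$ prime to $p$; if there is none, discard the choice. Then $\Lambda_p(N)$ is equivalent to $\Lambda_p(c_pp^{k_p})$. It remains to ask, separately for each $p\in B$, whether $\Lambda_p(c_pp^k)$ holds for some $k\ge0$ with $p^k\equiv s_p\pmod m$. This is decidable by the observation after Proposition~\ref{pr:ake}.
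\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:dec}]
Let $S(C)$ be the set of $N\ge2$ such that $C_N$ contains an increasing zero. By recursion on the dimension of $C$, we either list $S(C)$ or find that it is infinite. The theorem is the case of the flat of dimension $n$.

Apply Lemma~\ref{lem:order}. If $C$ is found to be tight, test the moduli below $N_0$ directly. For the others, apply the recursion to the cuts of $C$ by the congruences $\ell_i\cdot x\equiv j$, where $\ell_i$ is free and $0<j<K$.

If $C$ is found to be loose, apply Lemma~\ref{lem:tri}. In case (a), test the divisors of $D$. In case (b), apply the recursion to the cut by $h\cdot x\equiv c$. In case (c), apply Lemma~\ref{lem:exist}. If no $C_N$ contains a zero, then $S(C)$ is empty. Otherwise $S(C)$ is infinite, by Lemma~\ref{lem:spread} and the definition of looseness.

Every cut lowers the dimension, and there are no cuts in dimension $0$.
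\end{proof}

\section{Congruences modulo powers of two}\label{sec:two}

Lemma~\ref{lem:spread} depends on the freedom to add prime factors to the modulus. In this section and the next two, $N=2^w$, and we need a substitute. The following example shows what to expect.

\begin{remark}\label{rem:digits}
The polynomial $x^2+x+2$ has a unique even root $\gamma=\sum_{j\ge0}\delta_j2^j$ in $\Z_2$, where $\delta_j\in\{0,1\}$. It is irrational, being a value of $(-1+\sqrt{-7})/2$. The constraints $x^2+x+2=_N0$ and $x=_N2y$ force $x=[\gamma]_N$. The further constraint $x\le_N2x$ says that $\delta_{w-1}=0$. So the set of word lengths at which a system is satisfiable need not be ultimately periodic.
\end{remark}

Let $\A$ be the ring of those elements of $\Z_2$ that are algebraic over $\Q$, and let $v$ be the $2$-adic valuation. We extend $\psi$ to $\Q_2$ by means of $\Q_2/\Z_2=\Z[1/2]/\Z$.

A \emph{$2$-adic flat} is defined like a flat, except that $\alpha_i\in\Z[1/2]$ and $\gamma_i\in\A$, and the congruences in \eqref{eq:flat} are read in $\Z_2/N\Z_2=\Z/N$. We consider only large $w$, so that the $\alpha_iN$ are integers. A $2$-adic flat can be cut by a congruence $h\cdot x\equiv c$ with $h$ free and $c\in\A$. If $\gamma/s\notin\Z_2$ in \eqref{eq:cut}, then the cut is empty for large $w$. Otherwise we replace each $(\alpha+j)/s$ by an element of $\Z[1/2]$ congruent to it modulo $\Z_2$, and we obtain finitely many $2$-adic flats of dimension $d-1$.

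\begin{theorem}\label{th:two}
For every $2$-adic flat $C$ there are an ultimately periodic set $\Omega_C$, a number $\delta>0$, and a finite list of congruences $h\cdot x\equiv c$, with $h$ free and $c\in\A$, such that the following holds for all large $w$.
\begin{enumerate}
\item If $w\in\Omega_C$, then every point of $\T^d$ is within $N^{-\delta}$ of the position of a zero in $C_N$.
\item If $w\notin\Omega_C$, then every zero in $C_N$ satisfies a congruence from the list.
\end{enumerate}
\end{theorem}

Distances are taken in the maximum norm. The proof uses two lemmas of a standard kind; compare \cite{Igusa} and \cite{Cluckers}. We prove them in the form that we need. For $\nu\in\mathbb N^n$, we write $|\nu|=\sum\nu_i$ and $z^\nu=\prod z_i^{\nu_i}$.

\begin{lemma}\label{lem:chart}
Let $f_1,\dots,f_r\in\A[x_1,\dots,x_n]$ be nonzero, and let $e\ge1$. Then $\Z_2^n$ is covered by the images of finitely many maps $\pi\colon\Z_2^n\to\Z_2^n$ with the following properties.
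\begin{enumerate}
\item $\pi(z)=\sum_\nu\pi_\nu z^\nu$ with $\pi_\nu\in2^{|\nu|}\A^n$.
\item For each $j$ there are $c\in\Q_2^\times$ and $\beta\in\mathbb N^n$ such that $f_j(\pi(z))\in cz^\beta(1+2^e\Z_2)$ for all $z$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $k$ be the field of algebraic elements of $\Q_2$. By Hironaka's theorem~\cite{Hironaka}, there are a smooth $k$-variety $Y$ and a proper morphism $\rho$ from $Y$ to affine $n$-space with two properties. First, $\rho$ is an isomorphism over the set where no $f_j$ vanishes. Second, $Y$ is covered by Zariski open sets with \'etale coordinates, defined over $k$, in which each $f_j\circ\rho$ is a unit times a monomial. The preimage $Y_0$ of $\Z_2^n$ in $Y(\Q_2)$ is compact and open. Its image is closed and dense in $\Z_2^n$, so it is all of $\Z_2^n$.

Take a point of $Y_0$, with coordinates $b\in\Q_2^n$. For large $s$, the coordinates identify a neighborhood of the point in $Y_0$ with $b+2^s\Z_2^n$, and $\rho(b+2^sz)$ is a power series in $z$ whose coefficients are integral and tend to $0$. We may also assume that the units just mentioned, and the coordinates with $b_i\ne0$, are constant on the neighborhood up to factors in $1+2^e\Z_2$.

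Choose a rational vector $b'\in b+2^{s+1}\Z_2^n$ with $b_i'=0$ whenever $b_i=0$, and put $\pi(z)=\rho(b'+2^{s+1}z)$. Then (2) holds, and $\pi_\nu\in2^{|\nu|}\Z_2^n$. The point with coordinates $b'$ is defined over $k$, since the coordinate map has finite fibers. Derivatives of regular functions with respect to \'etale coordinates are regular, so $\pi_\nu\in k^n$. This gives (1). Finitely many of the neighborhoods $b+2^{s+1}\Z_2^n$ cover $Y_0$.
\end{proof}

\begin{lemma}\label{lem:osc}
Given positive integers $n,D,e$, there are $\eta>0$ and $c_0$ with the following property. Let $G(z)=\sum_{\nu\ne0}G_\nu z^\nu$, where $v(G_\nu)\ge\max(0,|\nu|-D)$ for all $\nu$ and some $G_\nu$ is a unit. Then, for every $k\ge1$, the mean of $\psi(G(z)/2^k)$ over any coset of $2^e\Z_2^n$ in $\Z_2^n$ has absolute value at most $c_02^{-\eta k}$.
\end{lemma}

\begin{proof}
We may assume that $k$ is large. Let $j=\lceil k/2\rceil$. We have
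\[
 G(z+2^jy)\equiv G(z)+2^j\,\nabla G(z)\cdot y\pmod{2^k}.
\]
So the coset $z+2^j\Z_2^n$ contributes nothing unless $\nabla G(z)\equiv0\pmod{2^{k-j}}$. It suffices to bound the measure of the set of such $z$.

A unit coefficient of $G$ has $|\nu|\le D$. Hence some partial derivative of $G$ is $2^rQ$, where $r\le D$, the series $Q$ has integral coefficients, and $Q\bmod2$ is a nonzero polynomial of degree less than $2D$. Substitute $z_i+z_n^{(2D)^i}$ for $z_i$, for each $i<n$. This preserves measure, and it makes $Q\bmod2$ monic in $z_n$ of some degree less than $\Delta=(2D)^n$. Fix $z_1,\dots,z_{n-1}$. By Weierstrass preparation, $Q$ is a unit times a monic polynomial in $z_n$ of that degree. If $v(Q)\ge s>0$, then $z_n$ is within $2^{-s/\Delta}$ of a root of this polynomial in $\overline\Q_2$. Such $z_n$ form a set of measure at most $\Delta2^{-s/\Delta}$. Take $s=k-j-r$.
\end{proof}

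\begin{proof}[Proof of Theorem~\ref{th:two}]
Again we take the $u_i$ to be the standard basis. Choose $e\ge1$ with all $2^e\alpha_i\in\Z$. Apply Lemma~\ref{lem:chart} to the nonzero members of $F$ and the polynomials $x_i-\gamma_i$ for $i>d$. A point $x\in\Z_2^n$ reduces to a zero in $C_N$ exactly when each of these polynomials $f$ satisfies
\begin{equation}\label{eq:cond}
 f(x)\in2^w(\alpha+\Z_2),
\end{equation}
where $\alpha$ is $0$ or $\alpha_i$, respectively. The right side is invariant under multiplication by $1+2^e\Z_2$.

A \emph{box} is given by one of the maps $\pi$, a vector $\lambda\in\{1,3,\dots,2^e-1\}^n$ and a vector $a\in\mathbb N^n$. Its points are
\[
 \pi(2^{a_1}z_1,\dots,2^{a_n}z_n),\qquad z\in\lambda+2^e\Z_2^n.
\]
On a box, \eqref{eq:cond} is equivalent to $c\lambda^\beta2^{\beta\cdot a-w}\in\alpha+\Z_2$, which does not involve $z$. Call the box \emph{good} for $w$ if all these conditions hold. For fixed $\pi$ and $\lambda$, each condition confines the integer $\beta\cdot a-w$ to a half-line, a point or the empty set. So goodness is a property of $(a,w)$ definable in Presburger arithmetic. Every zero in $C_N$ is the reduction of a point of a good box, since we can write a lift of it as $\pi(z)$ and move $z$ slightly to make its coordinates nonzero.

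Next we reduce each $\pi$ to finitely many coefficients. The vectors $2^{-|\nu|}\pi_\nu z^\nu$ with $\nu\ne0$ generate a submodule of the Noetherian module $\Z_2[z]^n$. It is generated by those with $\nu$ in some finite set $T_\pi$ of nonzero exponents. Comparing coefficients, we get
\begin{equation}\label{eq:noether}
 \pi_\nu=\sum_{\mu\in T_\pi,\ \mu\le\nu}c_{\nu\mu}\pi_\mu\quad\text{with }c_{\nu\mu}\in2^{|\nu|-|\mu|}\Z_2,\qquad\text{for all }\nu\ne0.
\end{equation}
Let $D\ge1$ bound $|\mu|$ on all the sets $T_\pi$.

For an integer $0\le t\le w$, call a box \emph{$t$-wide} if no nonzero $h\in\Z^d$ is orthogonal to all $\pi_\mu$ with $\mu$ in the set
\[
 T_\pi(a,w,t)=\{\mu\in T_\pi:\mu\cdot a\le w-t\}.
\]
This depends only on $\pi$ and on which subset of $T_\pi$ occurs, so it too is Presburger definable. Let $\kappa(w)$ be the largest $t$ such that some good box is $t$-wide, or $-1$ if there is no such $t$. As a Presburger definable function, $\kappa$ is eventually linear on each residue class of some modulus. Let $\Omega_C$ be the union of the classes on which the slope is positive. There are $\theta>0$ and an integer $t_0\ge0$ such that, for large $w$, we have $\kappa(w)\ge\theta w$ in $\Omega_C$ and $\kappa(w)<t_0$ outside it.

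Case 1: $w\in\Omega_C$. Take a good $\kappa(w)$-wide box, and let $x$ be its point for a uniformly random $z$. If $d=0$, nothing more is needed. Let $d\ge1$. The vectors $\pi_\mu$ with $\mu\in T_\pi$ are algebraic and finite in number. So Liouville's inequality gives a constant $A>0$ such that $v(h\cdot\pi_\mu)\le A\log_2(2\|h\|)$ for all $h\in\Z^d$ with $h\cdot\pi_\mu\ne0$. Let $0<\|h\|\le R=N^{\theta/(3A)}$, and put
\[
 b=\min_{\mu\in T_\pi}\bigl(v(h\cdot\pi_\mu)+\mu\cdot a\bigr).
\]
By wideness, $b\le w-\theta w/2$ for large $w$. By \eqref{eq:noether}, the series $G(z)=2^{-b}(h\cdot x-h\cdot\pi_0)$ satisfies the hypotheses of Lemma~\ref{lem:osc}. Taking $k=w-b$, we find that the mean of $\psi(h\cdot x/N)$ is $O(N^{-\eta\theta/2})$, uniformly in $h$. By the Erd\H{o}s--Tur\'an--Koksma inequality \cite[Chapter~2]{KN}, the distribution of the position of $x$ has discrepancy
\[
 O\bigl(R^{-1}+N^{-\eta\theta/2}\log^dR\bigr).
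\]
For small $\delta$ and large $w$ this is less than $N^{-d\delta}$. Then every cube of side $N^{-\delta}$ has positive mass, which proves (1).

Case 2: $w\notin\Omega_C$. No good box is $t_0$-wide. For a good box, choose a nonzero $h\in\Z^d$ that witnesses this and depends only on $\pi$ and the set $T_\pi(a,w,t_0)$. If $\nu\ne0$ and $h\cdot\pi_\nu\neq0$, then \eqref{eq:noether} provides $\mu\le\nu$ in $T_\pi$ with $h\cdot\pi_\mu\ne0$. Hence $\nu\cdot a\ge\mu\cdot a>w-t_0$. So all points of the box satisfy
\[
 2^{t_0}h\cdot x\equiv2^{t_0}h\cdot\pi_0\pmod N.
\]
Only finitely many congruences arise in this way, which proves (2).
\end{proof}

\section{A fixed system is easy for long words}\label{sec:fixed}

\begin{theorem}\label{th:fixed}
For every system $\Sigma$ there are $\gamma_1,\dots,\gamma_r\in\A$ and a formula $\Phi$ of Presburger arithmetic such that, for all $w\ge1$ and $N=2^w$,
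\[
 \Sigma\text{ is satisfiable modulo }N\iff\Phi\bigl(N,[\gamma_1]_N,\dots,[\gamma_r]_N\bigr).
\]
Consequently, for each fixed $\Sigma$ there is an algorithm that decides satisfiability modulo $2^w$ in $O(w\log w)$ bit operations.
\end{theorem}

There is a new difficulty here. A residue $[\gamma]_N$ may be much smaller than $N$, and then the inequalities may leave only a thin region. We show that the region is either of bounded thickness or thick enough for Theorem~\ref{th:two}. This rests on the $2$-adic form of Roth's theorem, due to Ridout (\cite{Ridout}; see also \cite[Theorem~6.2.3]{BG}): for irrational $\gamma\in\A$ and $\varepsilon>0$ there is $c>0$ such that
\begin{equation}\label{eq:ridout}
 |\gamma-S|_2\ge c\,S^{-1-\varepsilon}\qquad\text{for all positive integers }S.
\end{equation}

\begin{lemma}\label{lem:gap}
For every $2$-adic flat $C$, with direction $W$, there is an integer $K_C\ge1$ such that the following holds for each $\varepsilon>0$ and all large $w$. If $x\in C_N$ is increasing and its free gaps are at least $K_C$, then there is $z\in W$ such that the free gaps of $x+z$ are at least $N^{1-\varepsilon}$.
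\end{lemma}

\begin{proof}
Let $J$ index the free gaps; we may assume $J\ne\emptyset$. Let $Y$ be the set of probability vectors $(y_i)_{i\in J}$ such that $\sum y_i\ell_i$ is orthogonal to $W$. It is a rational polytope that does not depend on $N$, and it contains the uniform vector. By linear programming duality,
\[
 \max_{z\in W}\ \min_{i\in J}\ g_i(x+z)=\min_{y\in Y}\ \sum_{i\in J}y_ig_i(x).
\]
So it suffices to bound the last sum from below for each of the finitely many vertices $y$ of $Y$.

Fix a vertex. Choose $M\ge1$ such that all $My_i$ are integers and such that, on writing $M\sum y_i\ell_i=\sum_{i>d}h_iu_i$, the number $\sum h_i\alpha_i$ is an integer. Put $\gamma=\sum h_i\gamma_i\in\A$. The integer $S=M\sum y_ig_i(x)$ satisfies
\[
 S\ge K_C,\qquad S\equiv\gamma\pmod N.
\]
If $\gamma$ is a rational number $a/b$, with $b>0$, we require $K_C>|\gamma|$. Then $bS-a$ is a positive multiple of $N$, so $S\ge(N-|a|)/b$. If $\gamma$ is irrational, then \eqref{eq:ridout} gives $S\ge(cN)^{1/(1+\varepsilon)}$. In both cases $S/M\ge N^{1-\varepsilon}$ for large $w$.
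\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:fixed}]
We build a family $\mathcal C$ of $2$-adic flats, beginning with the flat of dimension $n$. With every member $C$ we include the flats obtained by cutting $C$ by a congruence from Theorem~\ref{th:two}, or by a congruence $\ell_i\cdot x\equiv j$ with $\ell_i$ free and $0<j<K_C$. The family is finite because cuts lower the dimension.

Call $C\in\mathcal C$ \emph{active} at $w$ if $w\in\Omega_C$ and $C_N$ contains an increasing point whose free gaps are at least $K_C$. That point need not be a zero. We claim that, for large $w$, an increasing zero exists exactly when some flat is active.

Let $x$ be an increasing zero, and take $C\in\mathcal C$ of least dimension with $x\in C_N$. Since $x$ lies in none of the cuts of $C$, we have $w\in\Omega_C$, and the free gaps of $x$ are at least $K_C$. Thus $x$ lies on an active flat.

Conversely, let $C$ be active, as witnessed by $x$. Let $\delta$ be given by Theorem~\ref{th:two}, fix $0<\varepsilon<\min(\delta,1/3)$, and take $z$ from Lemma~\ref{lem:gap}. The $u_i$ form a basis of $\Z^n$, so representatives of the residues $u_i\cdot x'$ of a point $x'$ can be chosen independently. By Theorem~\ref{th:two}(1), some zero in $C_N$ therefore has a representative $x'\in\Z^n$ with
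\[
 |u_i\cdot x'-u_i\cdot(x+z)|\le N^{1-\delta}\quad(i\le d),\qquad u_i\cdot x'=u_i\cdot x\quad(i>d).
\]
The gaps of $x'$ that are not free equal those of $x$. The free gaps are at least $N^{1-\varepsilon}-O(N^{1-\delta})$, which exceeds $N^{2/3}$ for large $w$. So $x'$ is increasing, and the claim is proved.

Activity is a Presburger condition on $N$ and the residues $[\gamma_i]_N$ of the constants of $C$. Indeed, a vector $x\in\{0,\dots,N-1\}^n$ lies in $C_N$ exactly when $u_i\cdot x=(\alpha_i+j_i)N+[\gamma_i]_N$ for $i>d$, with $j$ in a fixed finite set of integer tuples. And $w\bmod q$ can be read from $N\bmod(2^q-1)$. The finitely many small values of $w$ can be built into $\Phi$.

By quantifier elimination, $\Phi$ can be evaluated in linear time. Newton iteration computes $w$ digits of a fixed element of $\A$ in time $O(w\log w)$, using fast multiplication~\cite{HH}.
\end{proof}

\begin{remark}
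No way to compute the constant in \eqref{eq:ridout} is known, and we do not claim that $\Phi$ can be computed from $\Sigma$. Note also that the coefficients of $\Sigma$ stay fixed while $w$ grows.
\end{remark}

The proof explains why the reduction from Hilbert's tenth problem suggested in the introduction cannot be completed. Overflow of a product cannot be excluded in MPL in a way that is exact and independent of the word length, even with auxiliary variables.

\begin{corollary}
For every system $\Sigma(a,b,y)$ there are only finitely many $w$ such that $\exists y\,\Sigma$ defines the relation $[a]_N\cdot[b]_N<N$ modulo $N=2^w$.
\end{corollary}

\begin{proof}
Suppose that it does so for a large $w$. Consider those systems \eqref{eq:normal} obtained from $\Sigma$ in which $a$ and $b$ are nonzero, so that they are among the coordinates $x_i$. If a coordinate is free on a flat, then some gap below it is free. So, if both $a$ and $b$ were free on an active flat, the zero $x'$ above would have $a,b>N^{2/3}$, which is impossible. Thus $a$ or $b$ is constant on each active flat. Every solution lies on an active flat, and the number of flats is bounded independently of $w$. But for large $w$ we can choose $1\le a,b<\sqrt N$ different from all those constants, a contradiction.
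\end{proof}

\section{Unknown word length}\label{sec:allw}

A $2$-adic integer is \emph{normal} if every block of $k$ binary digits occurs in its expansion with limiting frequency $2^{-k}$. The \emph{normality conjecture} says that every irrational element of $\A$ is normal. It is the $2$-adic counterpart of Borel's conjecture on real algebraic numbers~\cite{Borel}, and it is open.

\begin{theorem}\label{th:allw}
There is a procedure that, whenever it halts on a system $\Sigma$, correctly reports whether $\Sigma$ is satisfiable modulo $2^w$ for some $w\ge1$. If the normality conjecture holds, then the procedure always halts, and the set of such $w$ is finite or has positive lower density.
\end{theorem}

\begin{proof}
The procedure uses only the flats of Section~\ref{sec:mpl}. A \emph{cover} of a flat $C$ is a number $w_0$ and a finite, possibly empty, list of congruences $h\cdot x\equiv c$, with $h$ free and $c\in\Z$, such that for $w\ge w_0$ every zero in $C_{2^w}$ satisfies one of them.

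A proposed cover can be checked. The set $\Omega$ of those $w$ for which all $\alpha_i2^w+\gamma_i$ are integers is effectively ultimately periodic. For $w\in\Omega$, the requirement is that every solution of \eqref{eq:local}, with $p=2$ and $t=2^w$, makes one of the $h\cdot x-c$ divisible by $t$. So the observation after Proposition~\ref{pr:ake} applies.

By recursion on dimension we try to compute a bound on the $w$ for which $C_{2^w}$ contains an increasing zero. If Lemma~\ref{lem:order} finds $C$ tight, we pass to the cuts by $\ell_i\cdot x\equiv j$ as before. If it finds $C$ loose, we search for a cover and pass to the cuts by its congruences. If the recursion ends for the flat of dimension $n$, only finitely many $w$ remain, and we test them. In parallel we test $w=1,2,\dots$, and we halt if a solution turns up. Every answer is correct.

If the recursion does not end, then there is a loose flat $C$ with no cover. Assume the conjecture. To finish the proof, we show that $C_{2^w}$ then contains an increasing zero for a set of $w$ of positive lower density. We use the basis of $C$ as coordinates, so that the nonzero $h\in\Z^d$ are free on $C$.

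The set $\Omega$ is infinite, since otherwise the empty list would give a cover. Hence all $\gamma_i$ lie in $\Z_2$. Changing the $\alpha_i$ modulo $\Z_2$, we get a $2$-adic flat that has the same points as $C$ for large $w\in\Omega$. Apply Theorem~\ref{th:two} to it, then to the resulting cuts, and so on. This yields finitely many $2$-adic flats $B$ such that, for large $w\in\Omega$, we have $B_N\subseteq C_N$, and every zero in $C_N$ lies in some $B_N$ with $w\in\Omega_B$. Discard those $B$ for which $\Omega\cap\Omega_B$ is finite.

If a nonzero $h\in\Z^d$ is not free on $B$, then
\[
 h\cdot x\equiv\alpha_hN+\gamma_h\pmod N\qquad\text{on }B_N,
\]
with $\alpha_h\in\Z[1/2]$ and $\gamma_h\in\A$. If $\gamma_h$ is rational, then clearing denominators gives a congruence that holds on $B_N$ and is allowed in a cover of $C$. Since $C$ has no cover, there is a $B$ for which all these $\gamma_h$ are irrational.

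Let $w$ run through an infinite arithmetic progression in $\Omega\cap\Omega_B$. Let $\sigma_w$ be the distribution of the position, with respect to $C$, of a uniformly random point of $B_N$. Consider its Fourier coefficient at $h\ne0$. If $h$ is free on $B$, the coefficient is $0$ for large $w$. Otherwise it is $\psi(\alpha_h)\,\psi([\gamma_h]_N/N)$. In binary notation,
\[
 [\gamma_h]_N/N=0.\delta_{w-1}\delta_{w-2}\dots\delta_0,
\]
where the $\delta_j$ are the digits of $\gamma_h$. A sequence normal in base $2$ is normal in every base $2^r$ \cite[Chapter~1, \S8]{KN}, so every block has the expected frequency also among the places in an arithmetic progression. Hence $[\gamma_h]_N/N$ is equidistributed along our progression. By Weyl's criterion, the averages of the $\sigma_w$ converge to the uniform measure on $\T^d$.

Let $O$ witness that $C$ is loose, and let $O'$ be a nonempty open set with closure in $O$. Then $\sigma_w(O')>0$ for a set of $w$ of positive lower density. For these $w$, some point of $B_N$ has position in $O'$. By Theorem~\ref{th:two}(1), applied to $B$, there is a zero in $B_N$ whose position with respect to $B$ is within $N^{-\delta}$ of the position of that point. The two positions with respect to $C$ are then within a constant times $N^{-\delta}$. For large $w$, the zero has position in $O$, so it is increasing.
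\end{proof}

\begin{remark}
Some knowledge of the digits of algebraic numbers cannot be avoided. In the system of Remark~\ref{rem:digits}, the comparison of $2^ix$ with $2^{i+1}x$ reads the digit $\delta_{w-1-i}$, and the constraint $2^{k-1}\ne_N0$ says that $w\ge k$. So for every block of $k$ digits there is a system that is satisfiable at some word length exactly when the block occurs in the expansion of $(-1+\sqrt{-7})/2$. An unconditional decision procedure would determine which blocks occur. We know of no algorithm for this.
\end{remark}

\section{Richer languages are undecidable}\label{sec:undec}

We conclude by checking that little can be added to MPL. The reductions are of a familiar kind; the first is close to \cite[Proposition~2.2]{Hr}. All operations are unsigned.

\begin{theorem}
Satisfiability modulo some $N\ge2$, and satisfiability modulo some $2^w$, are both undecidable if MPL is extended by any one of the following: a single universal quantifier, integer division, or a test for the overflow of a product. Satisfiability modulo some $2^w$ is also undecidable if MPL is extended by any one of the following: remainder, left or right shift by a variable amount, or bitwise \textup{and}, \textup{or}, \textup{xor}.
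\end{theorem}

\begin{proof}
By Matiyasevich's theorem~\cite{Mat}, it is undecidable whether a set of equations of the forms $x=1$, $x+y=z$ and $xy=z$ has a solution in natural numbers. Read the equations modulo $N$, and add $x\le_Nx+y$ for each sum. For each product it suffices to add a condition that implies $[x]_N[y]_N<N$ and that any given natural numbers $x,y$ satisfy for all large moduli. The overflow test provides such a condition, and so do
\[
 \forall s\,(s<_Ny\to xs\le_Nxs+x)\qquad\text{and}\qquad x=_N0\ \vee\ (xy\operatorname{div}x)=_Ny.
\]
A conjunction of conditions of the first kind needs only one quantifier.

For $N=2^w$ we can instead require $x<_Nt$, $y<_Nt$ and $t^2\ne_N0$, where $t$ is a power of two. Each of the following conditions forces a nonzero $t$ to be a power of two, and each can be satisfied for every power of two less than $N/2$:
\begin{gather*}
 (-t)\operatorname{rem}t=0;\qquad t=1\ll s;\qquad t=((-1)\gg s)+1;\\
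 t\operatorname{and}\,(t-1)=0;\qquad t\operatorname{or}\,(t-1)=2t-1;\\
 t\operatorname{xor}\,(t-1)=2t-1\ \wedge\ t\le_N2t.
\end{gather*}
For the last two, use $a+b=(a\operatorname{or}b)+(a\operatorname{and}b)=(a\operatorname{xor}b)+2(a\operatorname{and}b)$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Ax} J.~Ax, The elementary theory of finite fields, \emph{Ann. of Math.} 88 (1968), 239--271.

\bibitem{AK} J.~Ax and S.~Kochen, Diophantine problems over local fields III: Decidable fields, \emph{Ann. of Math.} 83 (1966), 437--456.

\bibitem{Berger} Z.~Berger, Y.~Zohar, A.~Niemetz, M.~Preiner, A.~Reynolds, C.~Barrett and C.~Tinelli, Bit-precise reasoning with parametric bit-vectors, \emph{SAT 2025}, LIPIcs 341, article 4.

\bibitem{Bhat} S.~Bhat, L.~Stefanesco, C.~Hughes and T.~Grosser, Certified decision procedures for width-independent bitvector predicates, \emph{OOPSLA 2025}.

\bibitem{BBGM} N.~Bj{\o}rner, A.~Blass, Y.~Gurevich and M.~Musuvathi, Modular difference logic is hard, arXiv:0811.0987, 2008.

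\bibitem{BP} N.~Bj{\o}rner and M.~Pichora, Deciding fixed and non-fixed size bit-vectors, \emph{TACAS 1998}, LNCS 1384.

\bibitem{BG} E.~Bombieri and W.~Gubler, \emph{Heights in Diophantine Geometry}, Cambridge University Press, 2006.

\bibitem{Borel} \'E.~Borel, Sur les chiffres d\'ecimaux de $\sqrt2$ et divers probl\`emes de probabilit\'es en cha\^{\i}ne, \emph{C. R. Acad. Sci. Paris} 230 (1950), 591--593.

\bibitem{Cluckers} R.~Cluckers, Analytic van der Corput lemma for $p$-adic and $\mathbb F_q((t))$ oscillatory integrals, singular Fourier transforms, and restriction theorems, \emph{Expo. Math.} 29 (2011), 371--386.

\bibitem{DM} J.~Derakhshan and A.~Macintyre, Decidability of the class of all the rings $\Z/m\Z$: a problem of Ax, \emph{Forum Math. Sigma} 11 (2023).

\bibitem{Ershov} Yu.~L.~Ershov, On elementary theories of local fields, \emph{Algebra i Logika} 4 (1965), no.~2, 5--30.

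\bibitem{HH} D.~Harvey and J.~van der Hoeven, Integer multiplication in time $O(n\log n)$, \emph{Ann. of Math.} 193 (2021), 563--617.

\bibitem{Hironaka} H.~Hironaka, Resolution of singularities of an algebraic variety over a field of characteristic zero I, II, \emph{Ann. of Math.} 79 (1964), 109--326.

\bibitem{Hooley} C.~Hooley, On the distribution of the roots of polynomial congruences, \emph{Mathematika} 11 (1964), 39--49.

\bibitem{Hr} E.~Hrushovski, Ax's theorem with an additive character, arXiv:1911.01096.

\bibitem{HS} C.~Huneke and I.~Swanson, \emph{Integral Closure of Ideals, Rings, and Modules}, Cambridge University Press, 2006.

\bibitem{Igusa} J.~Igusa, \emph{An Introduction to the Theory of Local Zeta Functions}, American Mathematical Society, 2000.

\bibitem{KS} E.~Kowalski and K.~Soundararajan, Equidistribution from the Chinese Remainder Theorem, \emph{Adv. Math.} 385 (2021); arXiv:2003.12965.

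\bibitem{KN} L.~Kuipers and H.~Niederreiter, \emph{Uniform Distribution of Sequences}, Wiley, 1974.

\bibitem{Mat} Yu.~V.~Matiyasevich, \emph{Hilbert's Tenth Problem}, MIT Press, 1993.

\bibitem{Niemetz} A.~Niemetz, M.~Preiner, A.~Reynolds, Y.~Zohar, C.~Barrett and C.~Tinelli, Towards bit-width-independent proofs in SMT solvers, \emph{CADE 2019}; arXiv:1905.10434.

\bibitem{Ridout} D.~Ridout, The $p$-adic generalization of the Thue--Siegel--Roth theorem, \emph{Mathematika} 5 (1958), 40--48.

\end{thebibliography}

\end{document}
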